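# The Price of Consistency for Learning-Augmented Matching beyond the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to match $n$ agents to $n$ items at low total distance, given only the agents' rankings of the items and a predicted matching. On the line, Hastings and Richter (2026) gave a mechanism that is optimal when the prediction is optimal (*1-consistent*) and is always within a factor 3 of optimal (*3-robust*).

We show that this guarantee fails on the circle and in the plane, and we determine what replaces it. The best robustness of a 1-consistent mechanism is exactly $2n-1$ on the circle (for $n\ge 11$) and exactly $2^n-1$ in the Euclidean plane. On the circle, we find the exact optimal robustness of deterministic $\alpha$-consistent mechanisms for all $1\le\alpha<6/5$ and $n\ge 11$. It is a step function of $\alpha$, described by fractions with denominator at most $n$, and for $\alpha>1$ it tends to $1+4/(\alpha-1)$. For the remaining $\alpha<3$ and $n$, our bounds are within a constant factor. As a by-product, we obtain constant distortion on the circle without predictions.

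## 1 Introduction

A hospital that assigns round-the-clock shifts faces a matching problem whose geometry is a circle. So does a city that assigns depots along a ring road. The participants can say which options they prefer, but rarely by how much. The planner often has a guess at a good solution, such as last year's assignment, without knowing whether it is still good.

The loss from seeing only rankings is measured by *distortion* (Procaccia and Rosenschein, 2006; Anshelevich et al., 2015). This is the worst ratio between the cost of the chosen matching and the optimal cost, over all metrics that agree with the rankings. In general metrics, the best distortion is at least $\Omega(\log n)$ (Anari et al., 2023) and at most $\widetilde O(n^{\log_4 3})$ (Charikar et al., 2026; Haqi and Oveis Gharan, 2026). On the line it is exactly 3 (Filos-Ratsikas et al., 2025).

The value of the planner's guess is measured in the *learning-augmented* framework (Lykouris and Vassilvitskii, 2021). A mechanism's *consistency* is its distortion when the guess is optimal, and its *robustness* is its distortion when the guess is arbitrary. In voting, the two conflict. Berger et al. (2024) showed that a deterministic rule with consistency $\alpha\in(1,3]$ has robustness at least $1+4/(\alpha-1)$.

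Hastings and Richter (2026) showed that matching on the line has no such conflict, since consistency 1 and robustness 3 can be achieved together. Neither number can be lowered, so the room for improvement lies in the class of metrics. They ask what the tradeoff is in other spaces. We take up the two nearest ones: what happens if the line is closed into a circle, or given a second dimension?

### 1.1 Our Contributions

All our results concern total cost. For 1-consistent mechanisms, we obtain the following exact answers.

| Space | Optimal robustness | Reference |
|---|---|---|
| Line | $3$ | Hastings and Richter (2026) |
| Circle, $n\ge 11$ | $2n-1$ | Theorems 3 and 15 |
| Euclidean plane | $2^n-1$ | Theorem 4 |

Both new lower bounds also hold for randomized mechanisms.

Our main result describes what is gained on the circle by relaxing consistency. For $n\ge2$ and $1\le\alpha<3$, define
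$$
\varphi_n(\alpha)=\min\Big\{\tfrac km:\ 1\le k\le m\le n,\ \ \tfrac km>\tfrac{\alpha-1}{\alpha+1}\Big\},
\qquad
R_n(\alpha)=\frac{2}{\varphi_n(\alpha)}-1,
$$
where $k$ and $m$ are integers. We have $R_n(\alpha)\ge3$ and $R_n(1)=2n-1$. For $\alpha>1$, the value $R_n(\alpha)$ increases with $n$ to $1+4/(\alpha-1)$, the curve from voting.

Every deterministic $\alpha$-consistent mechanism on the circle has robustness at least $R_n(\alpha)$ (Theorem 3). We give one with robustness at most $\max\{R_n(\alpha),21\}$ (Theorem 15). **The two bounds coincide whenever $\alpha<6/5$ and $n\ge11$.**

If the mechanism knows the cyclic order of the items, 21 improves to 7 (Theorem 7). If each agent also reports the direction of her last-ranked item, then $R_n(\alpha)$ is the exact answer for every $n\ge 2$ and $1\le\alpha<3$ (Corollary 12).

Running Theorem 15 with $\alpha=2$ and an arbitrary prediction gives distortion at most 21 on the circle from rankings alone. To our knowledge, no constant bound was known. Our upper bounds are information-theoretic, and we do not claim polynomial running time.

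The circle lower bound embeds a two-candidate election whose candidates are "everyone moves clockwise" and "everyone moves counterclockwise". The main work is to show that unknown, unevenly spaced items create nothing worse. This is done in Proposition 8, which limits how much two circle metrics with the same rankings can disagree.

### 1.2 Related Work

**Learning-augmented matching.** The closest work is that of Hastings and Richter (2026). We use their mechanism as a subroutine, and we borrow their ideas of breaking ties by the prediction and comparing with it by uncrossing. Consistency–robustness tradeoffs have also been studied for online metric matching (e.g., Ali, 2026), where distances are visible and future arrivals are hidden.

**Ordinal matching.** When distances between items are known, Anshelevich and Zhu (2021) obtain distortion 3 in every metric by moving each agent to her favorite item. We use this device in Lemma 6. Gkatzelis et al. (2026) go below 3 by adding approval information. Our mechanisms receive no distances.

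**The circle.** With known positions, some cyclic shift is an optimal matching (Karp and Li, 1975; Werman et al., 1986). Rankings induced by a circle metric are single-peaked on a circle in the sense of Peters and Lackner (2020). Our recovery of the cyclic order adapts a standard argument about circular-ones arrangements (see Hsu and McConnell, 2003).

## 2 Preliminaries

There are a set $A$ of $n\ge2$ agents and a set $B$ of $n$ items. An *instance* $\sigma$ gives each agent $a$ a strict ranking $\succ_a$ of $B$. All matchings are perfect. We write $M(a)$ for the item of agent $a$, and $M(B')$ for the set of agents holding the items $B'\subseteq B$.

**Metric spaces.** A *line*, *circle* or *planar metric* places the agents and items at $2n$ distinct points of the corresponding space. Distance on a circle is the length of a shortest arc. A metric $d$ is *consistent* with $\sigma$ if $b\succ_a b'$ implies $d(a,b)\le d(a,b')$. In each space, we consider only instances that have a consistent metric. A *gap* is an arc between cyclically consecutive items.

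**Distortion.** Let $\operatorname{cost}(M,d)=\sum_{a}d(a,M(a))$ and $\mathrm{OPT}(d)=\min_M\operatorname{cost}(M,d)$. Their ratio is the *distortion* of $M$ in $d$.

**Matching with predictions.** A mechanism maps $\sigma$ and a predicted matching $\widehat M$ to a matching. It is *$\beta$-robust* on a space if its output always has distortion at most $\beta$ in every consistent metric of that space. It is *$\alpha$-consistent* if the distortion is at most $\alpha$ in every such metric for which $\widehat M$ is optimal. For randomized mechanisms we use expected cost.

### 2.1 Preliminary Lemmas

A matching is *Pareto optimal* if no other matching is weakly preferred by every agent. Any matching can be improved to a Pareto optimal one without raising its cost in any consistent metric. We use two known results.

**Lemma 1** (Abdulkadiroğlu and Sönmez, 1998; Caragiannis et al., 2024). *Every Pareto optimal matching is the outcome of Serial Dictatorship for some order of the agents. Every such outcome has distortion at most $2^n-1$ in every consistent metric.*

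**Lemma 2** (Hastings and Richter, 2026). *There is a deterministic mechanism that is 1-consistent and 3-robust on the line.*

## 3 Lower Bounds beyond the Line

Each lower bound uses two metrics $d$ and $w$ that induce the same rankings. The prediction is optimal in $d$, and the output that consistency forces is expensive in $w$.

### 3.1 The Circle

We place each agent near an item or near the middle of a gap, as in the two-candidate example of Anshelevich et al. (2015).

**Theorem 3.** *Let $n\ge 2$ and $1\le\alpha<3$. On the circle, every deterministic $\alpha$-consistent mechanism has robustness at least $R_n(\alpha)$. Every randomized 1-consistent mechanism has robustness at least $2n-1$. Both bounds hold even if the mechanism knows the item positions and the direction of the shortest arc from each agent to each item.*

*Proof.* Write $\varphi_n(\alpha)=k/m$ with $1\le k<m\le n$, and let $\eta>0$ be small. On a circle of circumference $m$, put items at $0,1,\dots,m-1$. Put $n-m$ filler items in $(0,\eta)$ and $n-m$ filler agents in $(2\eta,3\eta)$.

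The other agents are $a_0,\dots,a_{m-1}$. In $w$, agent $a_i$ is at $i+\frac12+2\eta$ if $i<k$, and at $i+2\eta$ otherwise. To obtain $d$, move each $a_i$ forward by $\frac12-4\eta$.

All items, antipodes of items, and points equidistant from two items lie in $\frac12\mathbb Z+[0,\eta)$. No agent meets this set while moving. Hence $d$ and $w$ have the same rankings and the same directions.

In the rest of the proof we omit additive $O(n\eta)$ terms. Match the fillers to each other. Sending each $a_i$ to item $i$ shows that $\mathrm{OPT}(w)\le k/2$. Sending each $a_i$ to item $i+1$ shows that $\mathrm{OPT}(d)\le (m-k)/2$.

Let $\Delta_d(M)$ be the sum of the signed lengths, in $d$, of the shortest arcs from the agents to their items under $M$. Modulo $m$, this is the sum of the item positions minus the sum of the agent positions, so its residue does not depend on $M$. The second matching above gives $\Delta_d(M)\in\frac{m-k}2+m\mathbb Z$. Since directions agree, $\Delta_w(M)=\Delta_d(M)+m/2$.

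Cost is at least $|\Delta|$. Therefore every matching $M$ satisfies
$$
\operatorname{cost}(M,d)\ge\frac{m+k}2\qquad\text{or}\qquad \operatorname{cost}(M,w)\ge\frac{2m-k}{2}.
$$

Let $\widehat M$ be optimal in $d$. The choice of $k/m$ gives $\alpha<\frac{m+k}{m-k}$, so for small $\eta$ a deterministic $\alpha$-consistent mechanism cannot return a matching of the first kind. When $\alpha=1$, a randomized mechanism must give such matchings probability zero. Letting $\eta\to0$, the robustness is at least $(2m-k)/k=R_n(\alpha)$. ∎

### 3.2 The Plane

Here $w$ is the classical bad instance for Serial Dictatorship (Kalyanasundaram and Pruhs, 1993; Caragiannis et al., 2024). The new ingredient is a planar metric with the same rankings in which the bad matching is the unique optimum.

**Theorem 4.** *For every $n\ge2$, the optimal robustness of a 1-consistent mechanism in the Euclidean plane is $2^n-1$, with or without randomization.*

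*Proof.* For the upper bound, improve $\widehat M$ to a Pareto optimal matching and apply Lemma 1.

For the lower bound, take agents $a_1,\dots,a_n$ and items $b_0,\dots,b_{n-1}$ with rankings
$$
\begin{aligned}
a_i\ (i<n):&\quad b_{i-1}\succ\dots\succ b_1\succ b_i\succ b_0\succ b_{i+1}\succ\dots\succ b_{n-1},\\
a_n:&\quad b_{n-1}\succ\dots\succ b_1\succ b_0 .
\end{aligned}
$$
The list of $a_1$ begins with $b_1\succ b_0$. Let $\widehat M(a_i)=b_i$ for $i<n$, and $\widehat M(a_n)=b_0$.

The metric $w$ is collinear. It has $b_0$ at $0$, $b_j$ at $2^j$ for $j\ge1$, and $a_i$ at $2^{i-1}+\eta$. It is consistent with the rankings. As $\eta\to 0$, the cost of $\widehat M$ tends to $2^n-1$, while the cost of $a_i\mapsto b_{i-1}$ tends to 1.

To construct $d$, let $K=n^2$ and define
$$
c(i,j)=j\,(K^{j-i}-1)\quad(j\ge1),\qquad c(i,0)=K\quad(i<n),\qquad c(n,0)=0 .
$$
For $1\le j<i$ we have $-j<c(i,j)<-j+1$. Also $c(i,i)=0$, and for $j>i$ the values increase with $j$ and exceed $K$. So $c(i,\cdot)$ strictly increases along the ranking of $a_i$.

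The $c$-cost of $\widehat M$ is 0. Any other matching gives some $a_i$ with $i<n$ an item outside $\{b_1,\dots,b_i\}$, so its $c$-cost is at least $K-n(n-1)>0$.

Now place
$$
a_i=\Big(-\eta K^{-i},\ \tfrac12\eta^2c(i,0)\Big),\qquad b_0=(0,-1),\qquad
b_j=\Big(\eta jK^j,\ 1-\eta^2\big(j+\tfrac12j^2K^{2j}\big)\Big)\quad(j\ge1).
$$
Put $\kappa_i=\frac12(K^{-2i}-c(i,0))$. Expanding the square roots with $n$ fixed gives, for all $i$ and all $j\ge0$,
$$
d(a_i,b_j)=1+\eta^2\big(c(i,j)+\kappa_i\big)+O(\eta^4).
$$
For small $\eta$, the metric $d$ is therefore consistent and $\widehat M$ is its unique optimum. A 1-consistent mechanism must return $\widehat M$ with probability one. ∎

The configuration $d$ lies in a strip of width $O(\eta)$, while all its agent–item distances are close to 1. So the exponential bound already holds in arbitrarily thin strips.

## 4 Matching with a Known Cyclic Order

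In this section the mechanism knows the cyclic order of the items, but none of their distances. We consider only metrics with that order, reflecting them if necessary.

### 4.1 ShiftMatch

A *configuration* is a consistent circle metric in which we also allow agents to coincide with each other or with items. Configurations are used only in the analysis.

**Unrolling the circle.** Scale the circumference to 1 and unroll the circle onto $\mathbb R$. The items have copies $b_j$ for $j\in\mathbb Z$, with $b_j<b_{j+1}$ and $b_{j+n}=b_j+1$. An agent has one copy $a$ for each copy $b_\tau$ of her favorite item, located so that $b_\tau$ is a nearest item copy to $a$. Names also denote positions when this is unambiguous.

For $j<j'<j+n$, say that $a$ *leans left* on $(j,j')$ if $\tau\le j$, or if $j<\tau<j'$ and $b_j\succ_a b_{j'}$. Otherwise $a$ *leans right*. The input determines all leanings, and every configuration satisfies
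$$
\text{left}\ \Rightarrow\ 2a\le b_j+b_{j'},\qquad\qquad \text{right}\ \Rightarrow\ 2a\ge b_j+b_{j'}. \tag{1}
$$
This is immediate unless $j<\tau<j'$. In that case, if $2a>b_j+b_{j'}$, then $b_{j'}-a$ is smaller than both $a-b_j$ and $b_j+1-a$. The agent is then strictly closer to $b_{j'}$ on the circle. The other direction is symmetric.

A *placement* $x$ is any assignment of real positions to the copies that has period 1, keeps the items strictly increasing, and satisfies (1). For any two placements $x,y$ and any $j<j'<j+n$,
$$
2y(a)<y(b_j)+y(b_{j'})\quad\Longrightarrow\quad 2x(a)\le x(b_j)+x(b_{j'}). \tag{2}
$$

**Ordering the agents.** A *class* is a maximal set of agent copies with identical leanings. Its members share a favorite item copy, which is nearest to each of them in every placement.

Some consistent metric has distinct agents. Applying (1) to it shows that the sets of pairs on which the copies lean right form a chain. This orders the classes, and in every placement an earlier class lies weakly to the left of a later one. We index the agent copies as $a_i$, $i\in\mathbb Z$, in class order and with $a_{i+n}=a_i+1$. The mechanism chooses the order within classes.

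A placement is *sorted* if $a_i\le a_{i+1}$ for all $i$. Each placement $x$ gives three sorted placements:

- $x^-$ moves every agent to the leftmost position in her class;
- $x^+$ moves every agent to the rightmost position in her class;
- $x^*$ permutes the positions within each class into increasing order.

**Shifts and levels.** A *lift* of a matching is a periodic bijection $a_i\mapsto b_{\pi(i)}$ that induces it. The *length* of the lift is $\sum_{i=1}^n|a_i-b_{\pi(i)}|$. In a configuration, the cost of a matching is the least length of its lifts. *Shift $s$* is the lift $\pi(i)=i+s$, and we write $\operatorname{len}_x(s)$ for its length in $x$. The next lemma is proved in Appendix A.

**Lemma 5** (Uncrossing). *Suppose that $\pi$ is increasing on every class, or that $x$ is sorted. Then $s=\frac1n\sum_{i=1}^n(\pi(i)-i)$ is an integer, and $\operatorname{len}_x(s)$ is at most the length of $\pi$ in $x$. In particular, a configuration with placement $x$ has $\mathrm{OPT}=\min_s\operatorname{len}_{x^*}(s)$.*

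*Level $t$* compares shifts $t$ and $t+1$. At this level, agent $a_i$ *owns* the interval $[b_{i+t},b_{i+t+1}]$. Let
$$
\lambda_x(t)=\sum_{i=1}^n\big|[b_{i+t},b_{i+t+1}]\cap(-\infty,a_i]\big|
$$
be the total length that lies to the left of its owner. The owned intervals tile one turn, so
$$
\operatorname{len}_x(t)-\operatorname{len}_x(t+1)=2\lambda_x(t)-1. \tag{3}
$$
Reflecting the line exchanges $\lambda$ and $1-\lambda$.

Let $\underline\lambda(t)$ and $\overline\lambda(t)$ be the infimum and supremum of $\lambda_x(t)$ over all placements. These depend only on the input. Since $\lambda_{x^-}\le\lambda_x\le\lambda_{x^+}$, it suffices to range over sorted placements. In a sorted placement, increasing $t$ hands each interval to an owner weakly farther left. Hence $\underline\lambda$ and $\overline\lambda$ are nonincreasing. Both equal 1 for very negative $t$ and 0 for very large $t$.

**Admissible shifts.** Let $\gamma=\alpha/(\alpha+1)$, so that $\frac12\le\gamma<\frac34$. Call level $t$

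- *low* if $\overline\lambda(t)\le\gamma$ and $\underline\lambda(t)<1-\gamma$;
- *high* if $\underline\lambda(t)\ge1-\gamma$ and $\overline\lambda(t)>\gamma$.

No level is both. By monotonicity there are integers $t_1<t_2$ such that the high levels are those with $t\le t_1$ and the low levels are those with $t\ge t_2$. Shift $s$ is *admissible* if $t_1<s\le t_2$.

**Lifting the prediction.** A ranking may not reveal which way an agent travels to her last-ranked item. The following lemma, proved in Appendix A, handles this. From now on, $\delta$ denotes the largest gap as a fraction of the circumference.

**Lemma 6** (Lifting). *Let $\widehat M$ be Pareto optimal. From the input, one can do one of the following.*

1. *Find a lift of $\widehat M$ whose length is $\mathrm{OPT}(d)$ in every consistent circle metric $d$ for which $\widehat M$ is optimal.*
2. *Certify that $\widehat M$ costs at most $\frac{3+\delta}{1-\delta}\,\mathrm{OPT}$ in every configuration.*

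> **Algorithm 1: ShiftMatch**
>
> **Input:** $\sigma$, $\widehat M$, $\alpha$, and the cyclic order of the items.
>
> 1. Improve $\widehat M$ to a Pareto optimal matching.
> 2. Apply Lemma 6. In its second case, return $\widehat M$.
> 3. Order the agents within each class so that the lift is increasing there. Let $\hat s$ be the shift given by Lemma 5.
> 4. Return the matching of the admissible shift closest to $\hat s$.

**Theorem 7.** *Let $1\le\alpha<3$. Given the cyclic order of the items, ShiftMatch is $\alpha$-consistent and $\max\{R_n(\alpha),7\}$-robust on the circle. In a metric with $\delta\le\frac12$, its distortion is at most $\max\{R_n(\alpha),\frac{3+\delta}{1-\delta}\}$.*

### 4.2 Analysis of ShiftMatch

The next proposition says that if one placement favors shift $t+1$ over shift $t$, then no other placement can favor shift $t$ by too much. It is also where the fractions in $R_n$ come from.

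**Proposition 8.** *Let $x$ and $y$ be sorted placements, and let $\delta$ be the largest gap of $y$. Suppose that $\lambda_x(t)>\frac12$ and $\lambda_y(t)<\frac{1-\delta}4$.*

*(a) There are integers $1\le k\le m\le n$ with $\ 2\lambda_x(t)-1\le k/m\le2\lambda_y(t)$.*

*(b) We have $\delta\le2\lambda_y(t)$. Moreover, in $y$, for every real $z$ that is not an item position, there are item copies $b,b'$ and an agent copy $a$ with $b<z<b'<a\le b+5\lambda_y(t)$.*

*Proof.* Reindex the items so that $t=0$. Write $\lambda_x,\lambda_y$ for the two given values, and put $x_j=x(b_j)$, $y_j=y(b_j)$, $p_i=x(a_i)$ and $q_i=y(a_i)$.

**Making agents and items alternate.** Apply the following rules while possible. Each deletion removes all translates too, and is followed by reindexing.

- If $p_i\le x_i$, delete $a_i$ and $b_i$. The interval of $a_i$ passes to $a_{i-1}$.
- If $q_i\ge y_{i+1}$, delete $a_i$ and $b_{i+1}$. The interval of $a_i$ passes to $a_{i+1}$.

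Both placements are sorted. So the first rule can only lower the interval's contribution to $\lambda$, and in $x$ that contribution was already zero. The second rule can only raise it, and in $y$ it was already the whole interval. Thus the value in $x$ never decreases, and the value in $y$ never increases. If one agent per period remains, neither rule applies, because $\lambda_x>0$ and $\lambda_y<1$.

We end with $n'\ge1$ agents per period, all satisfying $p_i>x_i$ and $q_i<y_{i+1}$. Replace $p_i$ by $\min\{p_i,x_{i+1}\}$ and $q_i$ by $\max\{q_i,y_i\}$. This changes no contribution. It lowers $p_i$ and raises $q_i$, so (2) remains valid, including for deleted items.

Let $U[r,s)=\sum_{r\le i<s}(q_i-y_i)$ and $U=U[0,n')$. Then
$$
U\le\lambda_y\qquad\text{and}\qquad\sum_{i=1}^{n'}(x_{i+1}-p_i)\le1-\lambda_x. \tag{4}
$$

**Transferring from $y$ to $x$.** For $r\le s\le r+n'$, let $h(r,s)$ be the least index $h\in[r,s]$ with $y_h\ge y_s-2U[r,s)$.

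**Claim 9.** $\displaystyle\ 2\sum_{r\le i<s}(x_{i+1}-p_i)\ \ge\ x_{h(r,s)}-x_r$.

*Proof.* We use induction on $s-r$. All summands are nonnegative, so the claim holds if $h(r,s)=r$. Otherwise let $j=h(r,s)-1$, so that $y_j<y_s-2U[r,s)$. Let $e=h(r,j)$ and $f=h(j+1,s)$. Then $e\le j<f$, and
$$
y_e+y_f\ \ge\ y_j+y_s-2U[r,s)+2(q_j-y_j)\ >\ 2q_j .
$$

We show that $2p_j\le x_e+x_f$. If $f-e<n'$, this is (2). If $f-e=n'$, then $b_e$ and $b_f$ are copies of the same item, so we use the original item copy $b$ immediately preceding $b_f$ instead. It satisfies $y(b)\ge y_e+1-\delta>y_e+4U$. The definition of $e$ gives $q_j\le y_e+2U$. Hence $2q_j<y_e+y(b)$, and (2) yields $2p_j\le x_e+x(b)\le x_e+x_f$.

Applying the induction hypothesis to $[r,j)$ and $[j+1,s)$ now gives
$$
2\sum_{r\le i<s}(x_{i+1}-p_i)\ \ge\ (x_e-x_r)+(2x_{j+1}-x_e-x_f)+(x_f-x_{j+1})\ =\ x_{j+1}-x_r .
$$
This proves the claim. ∎

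**Going around the circle.** Let $H(s)=h(s-n',s)$. Since $x_{s-n'}=x_s-1$, Claim 9 and (4) give, for every $s$,
$$
x_s-x_{H(s)}\ge2\lambda_x-1>0\qquad\text{and}\qquad y_s-y_{H(s)}\le2\lambda_y. \tag{5}
$$
We have $H(s+n')=H(s)+n'$, so $H$ induces a map on $\mathbb Z/n'\mathbb Z$. That map has a cycle of some length $m\le n'$. Hence $H^m(s)=s-kn'$ for some integers $s$ and $k$. Summing (5) along the cycle gives
$$
m(2\lambda_x-1)\le k\le2m\lambda_y ,
$$
which proves (a).

By (5) we have $H(s)<s$ for every $s$. So consecutive surviving items are at most $2\lambda_y$ apart in $y$, and $\delta\le2\lambda_y$.

Given $z$, choose $i$ with $y_{i-2}<z<y_{i-1}$. Since $p_i>x_i$, agent $a_i$ leans right on the pair formed by $b_i$ and its original predecessor. Her original position therefore satisfies $y_{i-1}<y(a_i)\le y_i+U\le y_{i-2}+5\lambda_y$. This proves (b). ∎

ShiftMatch can err in two ways: it may choose the wrong shift, and it may misorder a class. The next lemma shows that these losses do not compound.

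**Lemma 10.** *Let $y$ be a placement, $s$ a shift, and $\beta\ge3$. Suppose that $\lambda_{y^-}(t)\ge\frac1{\beta+1}$ for all $t<s$, and that $1-\lambda_{y^+}(t)\ge\frac1{\beta+1}$ for all $t\ge s$. Then $\operatorname{len}_y(s)\le\beta\operatorname{len}_{y^*}(s^*)$ for every $s^*$.*

*Proof.* By reflection, assume that $s^*\ge s$. Fix $i$, and let $a,a^*,v$ be the positions of $a_i$ in $y,y^*,y^+$. Thus $a\le v$ and $a^*\le v$. Let $g(\cdot)$ be the distance to the favorite item copy of her class.

Put $b=b_{i+s}$ and $b^*=b_{i+s^*}$. Let $L^-$ and $L^+$ be the lengths of the parts of $[b,b^*]$ to the left and right of $v$. We show that
$$
|a-b|\le g(a)-g(a^*)+\beta|a^*-b^*|+L^--\beta L^+. \tag{6}
$$
Every item copy $c$ has $g(a^*)\le|a^*-c|$, so
$$
|a-c|\le g(a)+g(a^*)+|a^*-c|\le g(a)-g(a^*)+\beta|a^*-c|. \tag{7}
$$

**Case 1: $v\le b$.** Here $L^-=0$ and $|a^*-b|=|a^*-b^*|-L^+$. Apply (7) with $c=b$.

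**Case 2: $v\ge b^*$.** Here $L^+=0$ and $|a-b|\le|a-b^*|+L^-$. Apply (7) with $c=b^*$.

**Case 3: $b<v<b^*$.** The favorite copy is nearest to $v$, so it is not to the left of $b$. Hence $z\mapsto|z-b|-g(z)$ is nondecreasing, and
$$
|a-b|-g(a)\le L^--g(v)\le L^--g(a^*)+(v-a^*).
$$
Since $0\le v-a^*=|a^*-b^*|-L^+$, inequality (6) follows.

Sum (6) over one period. The $g$ terms cancel, because $y^*$ permutes positions within classes. The terms $L^--\beta L^+$ sum to
$$
\sum_{t=s}^{s^*-1}\Big(\lambda_{y^+}(t)-\beta\big(1-\lambda_{y^+}(t)\big)\Big),
$$
which is at most zero by assumption. ∎

Finally, a very large gap can be shortened. The proof is in Appendix A.

**Lemma 11** (Contraction). *For every consistent circle metric $w$ with $\delta>\frac12$, there is a configuration $w'$ with $\delta=\frac12$ such that, for all $M$ and $\beta\ge1$, $\operatorname{cost}(M,w')\le\beta\,\mathrm{OPT}(w')$ implies $\operatorname{cost}(M,w)\le\beta\,\mathrm{OPT}(w)$.*

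*Proof of Theorem 7.* If Step 2 returns $\widehat M$, consistency is immediate and robustness follows from Lemmas 6 and 11. Otherwise, let $s$ be the returned shift.

**Consistency.** Let $\widehat M$ be optimal in a metric with placement $x$. By Lemmas 5 and 6, $\operatorname{len}_x(\hat s)\le\mathrm{OPT}$. If $s=\hat s$ we are done, so by reflection assume that $s<\hat s$.

Then $s=t_2$, and every level $t\ge s$ is low. At these levels $\lambda_x(t)\le\gamma$, which is equivalent to $2\lambda_x(t)-1\le(\alpha-1)(1-\lambda_x(t))$. By (3),
$$
\operatorname{len}_x(s)-\operatorname{len}_x(\hat s)\le(\alpha-1)\sum_{t=s}^{\hat s-1}\big(1-\lambda_x(t)\big)\le(\alpha-1)\operatorname{len}_x(\hat s).
$$
The last step holds because the sum equals $\sum_{i=1}^n|[b_{i+s},b_{i+\hat s}]\cap(a_i,\infty)|$.

**Robustness.** By Lemma 11, it suffices to consider a configuration with $\delta\le\frac12$. Let $y$ be its placement and let $\beta=\max\{R_n(\alpha),\frac{3+\delta}{1-\delta}\}$. Then
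$$
\frac1{\beta+1}=\min\Big\{\frac{\varphi_n(\alpha)}2,\ \frac{1-\delta}4\Big\}.
$$

Let $t<s$, and suppose that $\lambda_{y^-}(t)<\frac{1-\delta}4$. Then $\underline\lambda(t)<\frac14<1-\gamma$. Level $t$ is not low, so some sorted placement $x$ has $\lambda_x(t)>\gamma$. Equivalently, $2\lambda_x(t)-1>\frac{\alpha-1}{\alpha+1}$. Proposition 8(a) now gives $2\lambda_{y^-}(t)\ge\varphi_n(\alpha)$.

Thus $\lambda_{y^-}(t)\ge\frac1{\beta+1}$ for all $t<s$. No level $t\ge s$ is high, so the reflected argument gives $1-\lambda_{y^+}(t)\ge\frac1{\beta+1}$ there. Lemmas 5 and 10 finish the proof. ∎

**Corollary 12.** *Suppose that the mechanism knows the cyclic order of the items, and the direction of a shortest arc from each agent to her last-ranked item. Then for all $n\ge2$ and $1\le\alpha<3$, the optimal robustness of a deterministic $\alpha$-consistent mechanism on the circle is exactly $R_n(\alpha)$.*

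*Proof.* The lower bound is Theorem 3. For the upper bound, the rankings already determine each agent's nearest copy of every item except her last (see the proof of Lemma 6). With the extra direction, a shortest lift of $\widehat M$ is always known, and we use it in Step 2.

We can also extend leanings, placements and classes to the pairs $(j,j+n)$. Then (2) covers the case $f-e=n'$ of Claim 9, which was the only use of $\delta$ in Proposition 8(a). That statement now holds whenever $\lambda_x(t)>\frac12$ and $\lambda_y(t)<\frac14$. The proof of Theorem 7, without contraction, gives robustness $\max\{R_n(\alpha),3\}=R_n(\alpha)$. ∎

## 5 Matching with an Unknown Cyclic Order

The rankings need not determine the cyclic order. We show that they do so after two sets of items are removed, and that each removed set can be treated as a line instance. As with the outliers of Hastings and Richter (2026), the prediction decides which agents receive the removed items.

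A *peeling* consists of partitions $A=A_1\cup A_2$ and $B=B_1\cup C\cup B_2$, with possibly empty parts, such that:

- agents in $A_1$ rank the item sets in the order $B_1\succ C\succ B_2$, and agents in $A_2$ rank them in the reverse order;
- $|B_i|\le|A_i|$ and $B_i\ne B$ for $i=1,2$.

Taking $C=B$ always gives a peeling. The following lemma is proved in Appendix B.

**Lemma 13** (Recovering the cyclic order). *If a peeling minimizes $|C|$, then all consistent circle metrics induce the same cyclic order on $C$, up to reflection.*

A removed item is ranked by each agent either above all of $C$ or below all of $C$. This makes the instance on $C$ easy.

**Lemma 14.** *Let $w$ be a consistent circle metric, and let $z$ be a point that is not an item. Suppose that each agent is either weakly closer to $z$ than to every item, or weakly farther from $z$ than from every item. Then ShiftMatch has distortion at most 9 in $w$.*

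*Proof.* If Step 2 returns $\widehat M$, the distortion is at most 7. Otherwise let $s$ be the returned shift. Let $y$ be the placement of $w$, contracted by Lemma 11 if necessary. By Lemma 10 and reflection, it suffices to show that $\lambda_{y^-}(t)\ge\frac1{10}$ for $t<s$.

Suppose not. Then $\lambda_{y^-}(t)<\frac18\le\frac{1-\delta}4$. Level $t$ is not low, so some sorted $x$ has $\lambda_x(t)>\frac12$. Proposition 8(b) gives $\delta<\frac15$, so no contraction took place. It also gives items and an agent position with $b<z<b'<a<b+\frac12$.

Every agent position in $y^-$ is occupied by an agent in $w$. That agent has $w(a,b')<w(a,z)<w(a,b)$, a contradiction. ∎

> **Algorithm 2: CircleMatch**
>
> **Input:** $\sigma$, $\widehat M$ and $\alpha$.
>
> 1. Improve $\widehat M$ to a Pareto optimal matching, and choose a peeling that minimizes $|C|$.
> 2. For $i=1,2$, match $\widehat M(B_i)$ to $B_i$ using the line mechanism of Lemma 2.
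> 3. Match $\widehat M(C)$ to $C$ using ShiftMatch and the order from Lemma 13.
>
> Each call receives the restrictions of $\sigma$ and $\widehat M$. Parts with at most one item are matched directly.

**Theorem 15.** *For all $n\ge2$ and $1\le\alpha<3$, CircleMatch is $\alpha$-consistent and $\max\{R_n(\alpha),21\}$-robust on the circle. For $n\ge11$ and $\alpha<6/5$, its robustness is exactly $R_n(\alpha)$, which is optimal among deterministic $\alpha$-consistent mechanisms.*

*Proof.* Fix a consistent circle metric $w$. Every Pareto optimal matching assigns $B_i$ within $A_i$. Otherwise an agent of the other group holds an item of $B_i$. Since $|B_i|\le|A_i|$, some agent of $A_i$ then holds an item outside $B_i$, and these two agents would both gain by swapping.

Cut the circle at an item outside $B_i$. No shortest arc from $A_i$ to $B_i$ passes through that item, because $A_i$ ranks it below all of $B_i$. The agent–item distances in each call of Step 2 are therefore those of a line metric, and Lemma 2 applies.

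**Consistency.** If $\widehat M$ is optimal, so are its three restrictions. Apply Lemma 2 and Theorem 7 to the parts.

**Robustness.** If $C=B$, apply Theorem 7. Otherwise Lemma 14 applies to the part $C$, with $z$ any removed item. The output then costs at most
$$
3\,\mathrm{OPT}_1+3\,\mathrm{OPT}_2+9\,\mathrm{OPT}_C, \tag{8}
$$
where these are the optima of the three parts.

Let $M^*$ be both optimal and Pareto optimal, and write $c_a=w(a,M^*(a))$. For $i=1,2$, pair the agents $a\in\widehat M(B_i)\setminus M^*(B_i)$ with the agents $a'\in M^*(B_i)\setminus\widehat M(B_i)$. Both agents of a pair lie in $A_i$, so $M^*(a)\in C$ and $a'\in\widehat M(C)$. Swapping the $M^*$-items within every pair gives a matching that respects the three parts.

After the swap, $a$ pays at most $c_a$, because she prefers $B_i$ to $C$. By the triangle inequality, $a'$ pays at most $c_{a'}+2c_a$. With the weights in (8), the pair contributes at most
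$$
3c_a+9(c_{a'}+2c_a)\le21(c_a+c_{a'}).
$$
An unpaired agent $a$ contributes at most $9c_a$. So (8) is at most $21\,\mathrm{OPT}(w)$.

Finally, if $n\ge11$ and $\alpha<6/5$, then $\varphi_n(\alpha)\le\frac1{11}$ and $R_n(\alpha)\ge21$. Optimality follows from Theorem 3. ∎

## 6 Discussion

Perfect consistency costs nothing on the line. On the circle it raises the optimal robustness from a constant to $2n-1$ for $n\ge11$, and in the plane it forces the worst-case distortion of Serial Dictatorship.

Several questions remain open. We have not shown that $R_n(\alpha)$ is attainable on the circle, without extra information, when $\alpha\ge6/5$ or $n<11$. In particular, we do not know whether the prediction-free distortion of the circle is 3. Our planar construction relies on exact consistency, so it leaves open the tradeoff for fixed $\alpha>1$. Finally, the line mechanism handles every top-$k$ cost and has a guarantee in terms of the prediction's own distortion. We prove neither for the circle.

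## A Missing Proofs from Section 4

*Proof of Lemma 5.* If $\pi$ is not a shift, there are $i'<i$ with $\pi(i')=\pi(i)+1$. Under either hypothesis, $a_{i'}\le a_i$. Exchange the items of these two copies, and do the same for their translates.

This does not increase the length. It preserves $\sum_{i=1}^n(\pi(i)-i)$ and any monotonicity on classes. It also removes one of the finitely many inversions per period. The process therefore ends at a shift, which must be $s$. For the last assertion, apply this to a shortest lift of an optimal matching in $x^*$. ∎

*Proof of Lemma 6.* Consider an agent copy $a$ with favorite $b_\tau$, and an item that she ranks neither first nor last. That item has copies with indices $j<\tau<j+n$. Her last item has a copy with index $k\ne\tau$ strictly between $j$ and $j+n$. If $k>\tau$, she leans left on $(j,k)$, so $b_j$ is the nearer copy. If $k<\tau$, she leans right on $(k,j+n)$, so $b_{j+n}$ is nearer. Thus the input determines her nearest copy of every item except the last.

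At most one agent holds her last item in $\widehat M$, since two such agents would gain by swapping. If none does, the nearest copies give the required lift.

Otherwise let $a$ be that agent, and let $k-n<\tau<k$ be the indices of the two adjacent copies of her item. The *forward* lift gives her $b_k$, and the *backward* lift gives her $b_{k-n}$. Both give all other agents their nearest copies. In every configuration, one of the two lifts has length equal to the cost of $\widehat M$.

Let $X$ be the arc from $b_\tau$ forward to $b_k$, and let $Y$ be the complementary arc. An agent's *route* is the path from her favorite copy to her assigned copy.

**Case 1: another agent's route crosses a gap of $X$ backward.** The relevant copy $a'$ lies weakly to the right of the gap's midpoint, and $a$ lies weakly to its left. In a circle metric, $a\ne a'$. In the forward lift, $a$ is assigned at or beyond the right end of the gap, and $a'$ at or beyond its left end. Exchanging their items strictly shortens this lift, so its length exceeds $\mathrm{OPT}$. Hence the backward lift satisfies the first conclusion.

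**Case 2: another agent's route crosses a gap of $Y$ forward.** Symmetrically, the forward lift satisfies the first conclusion.

**Case 3: neither occurs.** We prove the second conclusion. Fix a configuration. Let $f$ be the net number of routes crossing each point forward, under the forward lift. Under the backward lift this number is $f-1$. In both lifts, $X$ is crossed only forward and $Y$ only backward. The total route lengths are therefore $\int|f|$ and $\int|f-1|$.

We have $f\ge1$ on $X$ and $f\le0$ on $Y$. No other route meets the item of $a$, because it could neither end there nor leave in either direction. So $f=1$ on the gap before that item, and $f=0$ on the gap after it.

The antipode of $a$ lies in the closure of these two gaps. It follows that $f\ge0$ on the forward arc from $b_\tau$ to the antipode, and $f\le1$ on the complementary arc. Since $|a-b_\tau|\le\delta/2$, both arcs have length at least $q=(1-\delta)/2$.

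One of the sets $\{f\le0\}$ and $\{f\ge1\}$ has measure at least $\frac12$. So for some $s\in\{0,1\}$, both $\{f\le s\}$ and $\{f\ge s\}$ have measure at least $q$. For every integer $s^*$, this gives
$$
\int|f-s^*|\ge q\,|s-s^*|\qquad\text{and}\qquad\int|f-s|-\int|f-s^*|\le(1-2q)\,|s-s^*| .
$$
Hence $\int|f-s|\le\frac{1-q}q\int|f-s^*|$.

Now join each agent's favorite item by a shortest arc to her item in an optimal matching. These arcs have total length at most $2\,\mathrm{OPT}$. They have the same sources and sinks as our routes, so their net flow is $f-s^*$ for some integer $s^*$. The distances from agents to their favorites sum to at most $\mathrm{OPT}$. Therefore $\widehat M$ costs at most $\big(1+2\frac{1-q}{q}\big)\mathrm{OPT}=\frac{3+\delta}{1-\delta}\,\mathrm{OPT}$. ∎

*Proof of Lemma 11.* Take the circumference to be 1. Let the items span $[0,\ell]$, where $\ell=1-\delta<\frac12$. Contract each of the arcs $[\ell,\frac12]$ and $[\frac12+\ell,1]$ to a point. The new circle has circumference $2\ell$ and largest gap $\ell$.

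The distance from an agent at $a$ to any item decreases by $0$, $a-\ell$, $\frac12-\ell$ or $1-a$, according as $a$ lies in $[0,\ell]$, $[\ell,\frac12]$, $[\frac12,\frac12+\ell]$ or $[\frac12+\ell,1]$. The decrease does not depend on the item. So the rankings remain consistent, and the costs of all matchings decrease by the same nonnegative amount. ∎

## B Missing Proofs from Section 5

*Proof of Lemma 13.* Let $C'$ consist of $C$ and one representative of each nonempty $B_i$. We show that the cyclic order of $C'$ is unique up to reflection. This is clear if $|C'|\le3$, so assume that $|C'|\ge4$ and restrict the rankings to $C'$. A *split* is a partition $C'=X\cup Y$ with $|X|,|Y|\ge2$.

**No split is unanimous.** Suppose that every agent ranks $X$ entirely above $Y$ or entirely below it. We can arrange that $A_1$ ranks $X$ first and $A_2$ ranks $Y$ first, as follows.

- If $B_1=B_2=\emptyset$, redefine $A_1$ and $A_2$ accordingly.
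- Otherwise say $B_1\ne\emptyset$, and name the sides so that its representative lies in $X$. This item is first for $A_1$ and last for $A_2$, which gives the property. Since $A_1\neq\emptyset$, any representative of $B_2$ lies in $Y$.

The sets $X\cup B_1$ and $Y\cup B_2$ partition $B$. Hence $|X\cup B_1|\le|A_1|$ or $|Y\cup B_2|\le|A_2|$. Enlarging $B_1$ or $B_2$ to the corresponding set gives a peeling with smaller $C$, a contradiction.

**Every split is crossed by a prefix.** Given a split, take an agent who does not rank one side entirely above the other. Say her favorite lies in $X$. Let $P$ be the prefix of her ranking that ends at her first item of $Y$. Then $P$ contains some but not all of $X$, and some but not all of $Y$. Like every prefix, $P$ is cyclically consecutive in every consistent circle metric.

**Refinement.** Take two consistent cyclic orders. We maintain a partition of $C'$ into at least three blocks. The blocks are consecutive in both orders and appear in the same cyclic sequence. Start with some agent's first item, her second item, and the rest, reflecting one order if necessary.

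Suppose that a block $X$ has at least two items. Let $Y=C'\setminus X$, and take a prefix $P$ crossing this split. In each order, $P$ is either a final segment of $X$ followed by an initial segment of $Y$, or a final segment of $Y$ followed by an initial segment of $X$.

The same alternative holds in both orders. Otherwise $P\cap Y$ would be initial in one order and final in the other, so it would meet both the first and last blocks of $Y$. Being initial, it would contain every block but the last. Being final, it would contain every block but the first. Since $Y$ has at least two blocks, this gives $Y\subseteq P$, a contradiction.

We may therefore replace $X$ by $X\cap P$ and $X\setminus P$. When all blocks are singletons, the two orders agree. ∎
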